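# On the Order of the Sample Mean of Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Jain and Obermayer showed that a sample mean of weighted graphs is an average of optimally aligned matrices, once all graphs are padded to a prescribed order. We remove the prescribed order and show that, for nonnegative weights, the averaging takes place on a vertex set whose size is bounded independently of the sample size. As a function of the order of the sample graphs, the best such bound has Ackermannian growth. If negative weights are allowed, no such bound exists, even for graphs with seven vertices.**

## I. Introduction

A sample mean of graphs is a graph that minimizes the sum of squared distances to the sample. The main theorem of Jain and Obermayer [1, Theorem 3] states that it is the ordinary average of optimally aligned weight matrices. The theorem was later extended to local minima [2, Theorem 3.1], and the averaging formula holds for all finite orthogonal group actions [3, Theorem 2.1]. Uniqueness, limit theorems and optimality certificates are studied in [2]–[4].

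All these results fix the dimension in advance. In [1] and [2], graphs are padded with null vertices to a common order, and the choice of this order is treated as a technicality. But additional null vertices admit additional alignments. The padding that obviously suffices for $k$ graphs of order $n$ is $kn$. Bounds of the same kind, linear in $k$, are known for median graphs [5], discrete Wasserstein barycenters [6], and means of time series [7]. The bounds in [8] concern the number of edges of a mean on a fixed vertex set.

This paper strengthens the theorem of [1] for nonnegative weights. Every mean, taken over all finite graphs, is an average of optimally aligned matrices whose size is bounded by a function of $n$ alone. The least such function $\nu$ satisfies

$$A\big(\lfloor (n-11)/8\rfloor\big)\;\le\;\nu(n)\;\le\;A(n+4)\qquad(n\ge 19),\tag{1}$$

where $A$ is the Ackermann function. Thus one padding serves all sample sizes, but no primitive recursive padding does. We also show that nonnegativity cannot be dropped. To our knowledge, neither the finiteness of $\nu$ nor these lower bounds were known.

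## II. The basic approach

This section describes the ideas informally.

Computing a mean amounts to placing the sample graphs on a common vertex set so that their sum has maximal norm. For the upper bound, we sort the vertices of an optimal sum by their heaviest entry. These entries decay at a rate that does not depend on $k$, since otherwise we could increase the norm by compressing the tail onto $n$ vertices.

If the sum has very many vertices, it therefore has many widely separated scales. At each scale we select a sample graph that contributes to that scale. Among sufficiently many of these, two have the same pattern of heavy edges and occupy the same vertices, except where one of them lies at a much smaller scale. Moving that graph to the position of the other improves the alignment. This is a sunflower-type argument. To make it quantitative, we adapt the decomposition of controlled bad sequences used by Figueira et al. [9] for Dickson's lemma.

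For the lower bounds, we build the mean in stages, each with much smaller weights than the one before. A light sample graph can be forced onto prescribed vertices of the current mean and can create a new vertex there. The difficulty is that it has only $n$ vertices with which to reach the prescribed place. We overcome this by joining two vertices to a large set of leaves, with weight pairs on a circle. Each leaf can then be selected by a linear functional, using one additional vertex. Nesting this device gives the Ackermann recursion. With negative weights, the same two vertices can be reused indefinitely.

## III. $\mathcal T$-spaces of unbounded order

This section sets up the framework of [1] without a prescribed order. Proofs of all statements are given in the appendix.

Let $\mathbb N=\{1,2,\dots\}$ and $[r]=\{1,\dots,r\}$. Let $\mathcal X$ be the space of real $\mathbb N\times\mathbb N$ matrices with finitely many nonzero entries. We write $x(e)$ for the entry at a pair $e=(u,v)$ and put $\langle x,y\rangle=\sum_e x(e)y(e)$. The group $\mathcal T$ of permutations of $\mathbb N$ acts by $(\pi x)(\pi u,\pi v)=x(u,v)$.

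A *graph* $X$ is an orbit of this action, and the matrices $x\in X$ are its *representations*. The *vertex set* $V(x)$ consists of the indices whose row or column is nonzero. The *order* of $X$ is $|V(x)|$, so null vertices are not counted. Graphs may be directed and may carry vertex weights on the diagonal. A graph is *nonnegative* if all its entries are. We put

$$D_*(X,Y)=\min_{x\in X,\,y\in Y}\|x-y\|,\qquad \langle X,Y\rangle^*=\max_{x\in X,\,y\in Y}\langle x,y\rangle .$$

Two given graphs can overlap in only finitely many ways. Hence $\langle x,y\rangle$ takes finitely many values on $X\times Y$, a fact we use repeatedly. The function $D_*$ is a metric, by [1, Theorem 2] applied in a sufficiently large dimension.

A *sample mean* of $X_1,\dots,X_k$ is a minimizer, over all graphs $Z$, of

$$F(Z)=\sum_{i=1}^k D_*(Z,X_i)^2 .$$

By $(P_N)$ we denote the problem studied in [1], in which $\mathbb N$ is replaced by $[N]$ throughout.

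An *alignment* is a tuple $(x_1,\dots,x_k)$ with $x_i\in X_i$. We call it *conform* if its sum $s=x_1+\dots+x_k$ has maximal norm, and we then call $s$ a *conform sum*. The number $\|s\|^2$ is the Gram sum of [1]. Theorems 3 and 4 of [1] carry over as follows.

**Proposition 1:** Sample means exist. Their representations are exactly the matrices $s/k$, where $s$ is the sum of a conform alignment $(x_1,\dots,x_k)$. In such an alignment, $x_i$ is the unique maximizer of $\langle\cdot,s\rangle$ on $X_i$.

## IV. The order of the sample mean

We use the hierarchy

$$A_0(x)=x+1,\qquad A_{d+1}(x)=A_d^{\,x}(x),\qquad A(d)=A_d(d),$$

where the exponent denotes iteration. Thus $A_1(x)=2x$ and $A_2(x)=x2^x$. For $x\ge1$, the value $A_d(x)$ exceeds $x$ and is nondecreasing in $d$ and $x$. It is classical that $A$ eventually exceeds every primitive recursive function.

### A. Characterization of the sample mean

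**Theorem 1:** Let $n\ge2$, and let $X_1,\dots,X_k$ be any number of nonnegative graphs of order at most $n$. Let $m$ be a representation of any sample mean $M$. Then there are a set $U\subset\mathbb N$ with

$$|U|\le A(n+4)$$

and representations $x_i\in X_i$, all vanishing outside $U\times U$, such that

$$m=\frac1k\sum_{i=1}^k x_i\qquad\text{and}\qquad \|m-x_i\|=D_*(M,X_i)\quad\text{for all } i .$$

The last line is the conclusion of [1, Theorem 3]. The new assertion is the bound on $U$, which depends neither on $k$ nor on the weights.

### B. Sharpness of the characterization

Ackermannian growth in Theorem 1 is unavoidable.

**Theorem 2:** For every $d\ge1$ there is a sample of nonnegative, undirected, loopless graphs of order at most $8d+11$ whose sample mean is unique and has order at least $A(d)$.

Let $\nu(n)$ be the largest order of a sample mean of nonnegative graphs of order at most $n$. Theorems 1 and 2 together give (1). The next result shows that the sign condition is needed.

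**Theorem 3:** For every $N\ge4$ there is a sample of at most $N^2$ undirected, loopless graphs with real weights and order at most $7$ whose sample mean is unique and has order $N$.

### C. Implications

The first implication concerns the role of padding.

**Corollary 1:** For nonnegative graphs of order at most $n$ and $N\ge\nu(n)$, the solutions of $(P_N)$ are exactly the sample means. For the samples of Theorems 2 and 3, the optimal value of $(P_N)$ exceeds $\min F$ whenever $N$ is less than the order of the mean.

Second, [1] reduces the search for a mean to a set of alignments of size exponential in $k$. Since the dimension no longer depends on $k$, the standard enumeration of vertices of Minkowski sums [10] reduces this to a polynomial, though one of enormous degree.

**Corollary 2:** For each fixed $n$, all sample means of nonnegative graphs of order at most $n$ with rational weights can be computed in polynomial time.

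Third, let $Q$ be a probability distribution on graphs with finite second moment. A *population mean* is a minimizer, over all graphs $Z$, of $F_Q(Z)=\int D_*(Z,X)^2\,dQ(X)$. Existence is known when the order of $Z$ is restricted [2, Theorem 3.2]. Without this restriction, it depends on the signs of the weights.

**Corollary 3:** Every distribution with finite second moment on the nonnegative graphs of order at most $n$ has a population mean of order at most $\nu(n)$. There is a distribution on real-weighted graphs of norm one and order at most $7$ that has no population mean.

Finally, large orders are needed only for exact means. For approximate means, linear order suffices.

**Proposition 2:** For any sample of real-weighted graphs of order at most $n$ and any $N\ge n$, some graph $Z$ of order at most $N$ satisfies
$$F(Z)\le\frac{N+1}{N+1-n}\,\min F .$$

## V. Conclusion

For nonnegative weights, the averaging formula of [1] describes the mean over all finite graphs in a dimension that is independent of the sample size. This dimension is Ackermannian in the worst case, and for signed weights it is unbounded. We have not closed the gap between $n/8$ and $n$ in (1). For signed weights, it remains open whether seven vertices are needed, and where the worst-case order lies between $\sqrt k$ and $kn$.

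## Appendix

### A. Proof of Proposition 1

The number $C=\sum_i\|x_i\|^2$ is the same for all alignments. For any alignment with sum $s$ and any $z\in\mathcal X$,

$$\sum_i\|z-x_i\|^2=k\|z-s/k\|^2+C-\|s\|^2/k. \tag{2}$$

For $z\in Z$, the minimum of the left side over all alignments is $F(Z)$. The right side is jointly minimal exactly when the alignment is conform and $z=s/k$. Conform alignments exist, because $\|s\|^2$ takes finitely many values.

Let the alignment be conform, and let $x\in X_i$ with $x\ne x_i$. Then $\|s+x-x_i\|^2\le\|s\|^2$, which gives $2\langle x-x_i,s\rangle\le-\|x-x_i\|^2<0$. ∎

### B. Proof of Theorem 1

By Proposition 1, we have $m=s/k$ for a conform alignment $(x_1,\dots,x_k)$, and $\|m-x_i\|=D_*(M,X_i)$. By nonnegativity, $U=V(s)$ contains every $V(x_i)$. It remains to bound $N=|U|$.

Let $h(u)$ be the largest entry of $s$ in row or column $u$. Relabel the vertices so that $h(1)\ge h(2)\ge\cdots$. Then $U=[N]$ and $s(u,v)\le\min\{h(u),h(v)\}$.

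*1) Decay of the weights:* For $r\ge0$ put $T_r=\sum_{e\notin[r]^2}s(e)$.

**Lemma 1:** $T_r\le n(2r+n)\,h(r+1)$.

*Proof:* Apply to each $x_i$ a permutation that fixes $[r]$ pointwise and maps $V(x_i)\setminus[r]$ into $\{r+1,\dots,r+n\}$. The new sum $s'$ agrees with $s$ on $[r]^2$. Its other entries add up to $T_r$, and at most $(r+n)^2-r^2=n(2r+n)$ of them are nonzero. The Cauchy–Schwarz inequality and $\|s'\|\le\|s\|$ give

$$\frac{T_r^2}{n(2r+n)}\le\sum_{e\notin[r]^2}s'(e)^2\le\sum_{e\notin[r]^2}s(e)^2\le h(r+1)\,T_r .\qquad∎$$

**Lemma 2:** Let $441n^2\le\ell\le N$ and $\theta=h(\ell)/(2\ell)^2$. Then

1) $\sum_{e:\,s(e)<\theta}s(e)^2<h(\ell)^2$;
2) $h(u)\le\theta/2$ for all $u>2^\ell$.

*Proof:* Put $r=\ell-1$, so that $r^2+n(2r+n)=(r+n)^2<(2\ell)^2$. By Lemma 1, the sum in 1) is at most

$$r^2\theta^2+\theta T_r\le\theta\,h(\ell)\,(r+n)^2<h(\ell)^2 .$$

For 2), let $H_j=\sum_{u>j}h(u)$. Each term of $H_j$ is an entry of $s$ outside $[j]^2$, and each entry is used at most twice. Hence $H_j\le2T_j\le2n(2j+n)h(j+1)$, and

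$$H_{j+1}=H_j-h(j+1)\le H_j\exp\Big(-\frac1{2n(2j+n)}\Big).$$

Apply this for $r\le j<q=2^\ell$ and compare the sum in the exponent with an integral. We obtain

$$H_q\le H_r\Big(\frac{2r+n}{2q+n}\Big)^{1/(4n)}\le 2(2\ell)^2h(\ell)\Big(\frac{2\ell}{2^\ell}\Big)^{1/(4n)} .$$

Since $\sqrt\ell\ge21n$ and $\sqrt\ell\ge\log_2(2\ell)$, we have $2^\ell\ge(2\ell)^{21n}$. The last factor is therefore at most $(2\ell)^{-5}$. For $u>q$, this gives $h(u)\le H_q\le\theta/\ell\le\theta/2$. ∎

*2) Witnesses:* Define

$$\ell_1=A_3(n),\qquad \ell_{j+1}=A_2(\ell_j)=\ell_j2^{\ell_j}.$$

Since $n\ge2$,

$$\ell_1\ge A_2(A_2(n))=n2^n2^{n2^n}>\max\{441n^2,\;n2^{n^2}\}.$$

Let $J\ge0$ be the number of indices $j$ with $\ell_j\le N$. For $j\le J$ put $\theta_j=h(\ell_j)/(2\ell_j)^2$, and choose a pair $e_j$ that contains the vertex $\ell_j$ and has $s(e_j)=h(\ell_j)$. Lemma 2(1) can be written as

$$\sum_{i=1}^k\ \sum_{e:\,s(e)<\theta_j}x_i(e)s(e)<\sum_{i=1}^k x_i(e_j)s(e_j).$$

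Hence some $y_j\in\{x_1,\dots,x_k\}$ satisfies

$$\sum_{e:\,s(e)<\theta_j}y_j(e)s(e)<y_j(e_j)s(e_j). \tag{3}$$

Let $E_j=\{e: y_j(e)>0,\ s(e)\ge\theta_j\}$. By (3), we have $e_j\in E_j$.

The *witness* $w_j$ is a tuple that lists, without repetition, the vertices occurring in $E_j$. It has length at most $n$, and all its entries are at most $2^{\ell_j}$ by Lemma 2(2). Its *pattern* consists of its length and the set of pairs of positions $(p,p')$ with $(w_j(p),w_j(p'))\in E_j$. There are at most $n2^{n^2}$ patterns.

**Lemma 3:** Let $a<b\le J$, and suppose that $w_a$ and $w_b$ have the same pattern. Then there is a position $p$ with $w_b(p)\ne w_a(p)$ and $w_b(p)\le2^{\ell_a}$.

*Proof:* Suppose not. Choose a permutation $\pi$ with $\pi w_b(p)=w_a(p)$ for all $p$. Then $\pi E_b=E_a$, and each entry of $w_b$ moved by $\pi$ exceeds $2^{\ell_a}$. Consider

$$\langle\pi y_b,s\rangle-\langle y_b,s\rangle=\sum_{e:\,y_b(e)>0} y_b(e)\big(s(\pi e)-s(e)\big). \tag{4}$$

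There are three kinds of terms.

- If $e\in E_b$ and $\pi$ fixes both ends of $e$, the term is zero.
- If $e\in E_b$ and $\pi$ moves an end of $e$, then $s(e)\le\theta_a/2$ by Lemma 2(2), whereas $s(\pi e)\ge\theta_a$. The term is at least $y_b(e)s(e)$.
- If $e\notin E_b$, then $s(e)<\theta_b$, and the term is at least $-y_b(e)s(e)$.

The pair $e_b$ is of the second kind, because its end $\ell_b>2^{\ell_a}$ is not an entry of $w_a$. By (3), the sum (4) is positive. This contradicts Proposition 1. ∎

*3) Counting the witnesses:* A *box* is a pattern together with prescribed values at some of its positions. Its *rank* is the number of remaining, *free*, positions. A witness lies in a box if it has that pattern and those values.

We maintain a collection of boxes such that, before step $j$, each of $w_j,\dots,w_J$ lies in one of them. Initially we take one box for each pattern, with all positions free.

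In step $j=1,\dots,J$, remove a box that contains $w_j$, and let $\rho_j$ be its rank. For each of its free positions $p$ and each $v\le2^{\ell_j}$, insert the box obtained by also prescribing the value $v$ at $p$. The inserted boxes have rank $\rho_j-1$.

If a later witness lies in the removed box, the position given by Lemma 3 must be free. That witness therefore lies in an inserted box, and the invariant is preserved. Moreover, the collection has fewer than $\ell_j$ boxes before step $j$. This holds for $j=1$, and it is preserved because $\ell_j+n2^{\ell_j}\le\ell_{j+1}$.

**Lemma 4:** Let $d\ge0$ and $1\le a\le b\le J+1$. If $\rho_j<d$ for all $a\le j<b$, then $\ell_{b+1}\le A_{d+2}(\ell_a)$.

*Proof:* We use induction on $d$. For $d=0$ we have $a=b$, and the claim is the definition of $\ell_{a+1}$.

Assume the claim for $d$, and suppose that $\rho_j\le d$ for $a\le j<b$. Let $j_1<\dots<j_c$ be the steps in this range with rank exactly $d$. No box of rank $d$ is inserted in this range, so $c<\ell_a$. Apply the induction hypothesis to the $c+1$ pairs

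$$(a,j_1),\ (j_1+1,j_2),\ \dots,\ (j_c+1,b),$$

or to $(a,b)$ if $c=0$. This gives $\ell_{b+1}\le A_{d+2}^{\,c+1}(\ell_a)\le A_{d+3}(\ell_a)$. ∎

All ranks are less than $n+1$. Lemma 4 with $a=1$ and $b=J+1$ yields

$$N<\ell_{J+2}\le A_{n+3}(A_3(n))\le A_{n+3}^{\,2}(n)\le A_{n+4}(n)\le A(n+4).$$

This proves Theorem 1. ∎

### C. Building a mean in stages

In Appendices C–E, all matrices are symmetric with zero diagonal. We write $B_{uv}$ for the matrix of a single edge $uv$ of weight one. A sample *realizes* $s$ if its conform sums are exactly the relabelings of $s$. Such a sample has a unique mean, of order $|V(s)|$.

**Lemma 5:** Suppose that $X_1,\dots,X_k$ realizes $s$. Let $Y_1,\dots,Y_r$ be graphs, and let $O_j$ be the set of maximizers of $\langle\cdot,s\rangle$ on $Y_j$. For all sufficiently small $\varepsilon>0$, the conform sums of $X_1,\dots,X_k,\varepsilon Y_1,\dots,\varepsilon Y_r$ are exactly the relabelings of the matrices $s+\varepsilon z$, where $z$ has maximal norm in $O_1+\dots+O_r$.

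*Proof:* Let $s'$ and $z$ be sums of alignments of the $X_i$ and of the $Y_j$, respectively. Then

$$\|s'+\varepsilon z\|^2=\|s'\|^2+2\varepsilon\langle s',z\rangle+\varepsilon^2\|z\|^2 .$$

The triple of coefficients takes finitely many values. For small $\varepsilon$, maximizing the left side thus means maximizing the triple lexicographically. The first coefficient forces $s'=s$ after a common relabeling. The second then forces the representation of each $Y_j$ into $O_j$, and the third maximizes $\|z\|$. ∎

Fix $n$. A *host* is a nonnegative matrix realized by a sample of graphs of order at most $n$. Its *edges* are the pairs with positive weight. A set $K\subseteq V(s)$ is *pinned* in the host $s$ if there is a matrix $y$, supported on the edges of $s$ inside $K$, such that

$$\langle\pi y,s\rangle<\langle y,s\rangle\quad\text{whenever $\pi$ does not fix $K$ pointwise.} \tag{5}$$

We call $y$ a *probe* for $K$.

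We use these notions in two regimes. In the *nonnegative regime*, all sample graphs and probes must be nonnegative. In the *signed regime*, they may have real weights. Lemmas 6–9 hold in both.

**Lemma 6:** Let $K$ be pinned in $s$ with probe $y$.

1) If $K'$ is pinned, then so is $K\cup K'$.
2) For any matrix $z$ and all sufficiently small $\eta>0$, every $\pi$ that maximizes $\langle\pi(y+\eta z),s\rangle$ fixes $K$ pointwise.
3) $K$ is pinned in every host sufficiently close to $s$ in norm.
4) Let $v\in V(s)\setminus K$. Let $a\in\mathbb R^K$ be supported on neighbors of $v$, with $a\ge0$ in the nonnegative regime. If $v$ is the unique maximizer of $u\mapsto\sum_{c\in K}a_c\,s(c,u)$ on $\mathbb N\setminus K$, then $K\cup\{v\}$ is pinned.
5) If $v$ is the only neighbor outside $K$ of some $c\in K$, then $K\cup\{v\}$ is pinned.

*Proof:* For 1), add the two probes.

The left side of (5) takes finitely many values, so (5) holds with a uniform gap $\gamma>0$. Then 2) holds as soon as $2\eta\|z\|\|s\|<\gamma$. Likewise, $y$ remains a probe in $s'$ if $2\|y\|\|s'-s\|<\gamma$ and all edges of $s$ remain edges. This proves 3).

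For 4), it follows from 2) that $y+\eta\sum_c a_cB_{cv}$ is a probe for small $\eta$. Part 5) is the case where $a$ is the indicator of $c$. ∎

**Lemma 7:** A star of order at most $n$, with at least two leaves and distinct positive edge weights, is a host. Its vertex set is pinned, and so is the set consisting of the center and the two heaviest leaves.

*Proof:* The star is realized by the sample that consists of itself. For either set, take the restriction of the star to that set as the probe. By the rearrangement inequality, a maximizing permutation maps each edge of the probe to itself. It thus fixes their common end, and hence their other ends. ∎

A host $s'$ is an *extension* of $s$ if its sample arises by adding graphs to the sample of $s$, all edges of $s$ remain edges, and all pinned sets remain pinned. In the next two lemmas, $\|s'-s\|$ and the total norm of the added graphs can be made arbitrarily small.

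**Lemma 8 (inserting edges):** Let $K_1,\dots,K_r$ be pinned sets of size at most $n$. Let $z_j\ge0$ be supported on non-edges inside $K_j$. Then there is an extension, obtained by adding $r$ graphs, whose new edges and their weights are given by $\lambda\sum_jz_j$ for some $\lambda>0$.

*Proof:* Let $y_j$ be a probe for $K_j$, and let $Y_j$ be the graph of $y_j+\eta z_j$. For small $\eta$, Lemma 6(2) gives $O_j=\{y_j+\eta z_j\}$. By Lemma 5, the enlarged sample realizes $s+\varepsilon\sum_j(y_j+\eta z_j)$. For small $\varepsilon$, all old edges keep positive weight, and the finitely many pinned sets remain pinned by Lemma 6(3). Take $\lambda=\varepsilon\eta$. ∎

**Lemma 9 (attaching a leaf):** Let $v\in V(s)$. Suppose that for each $u\in V(s)$ there is a pinned set $K_u$ of size at most $n-1$ that contains $u$, $v$, and all neighbors of $v$. Then there is an extension, obtained by adding $|V(s)|$ graphs, with exactly one new vertex $w$ and one new edge $vw$.

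*Proof:* Let $y_u$ be a probe for $K_u$, and let $Y_u$ be the graph of $y_u+\eta B_{vw}$ with $w\notin V(s)$. The vertex $v$ has no neighbor outside $K_u$. For small $\eta$, Lemma 6(2) therefore gives

$$O_u=\{y_u+\eta B_{vw_u}: w_u\in\mathbb N\setminus K_u\}.$$

The probes are supported on edges of $s$, while the pairs $vw_u$ are non-edges. Hence

$$\Big\|\sum_u(y_u+\eta B_{vw_u})\Big\|^2=\Big\|\sum_uy_u\Big\|^2+\eta^2\Big\|\sum_uB_{vw_u}\Big\|^2 .$$

This is maximal exactly when all $w_u$ coincide. Their common value lies outside $\bigcup_uK_u=V(s)$, and all such choices differ by a relabeling that fixes $V(s)$. Lemma 5 and Lemma 6(3) complete the proof as before. ∎

### D. Proof of Theorem 2

We work in the nonnegative regime with $L=4d+5$ and $n=2L+1=8d+11$. A host is *good* if every vertex lies in a pinned set of size at most $L$. A *hub of cost $t$* is a pair of leaves with a common neighbor such that all three vertices lie in a pinned set of size at most $t$.

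**Lemma 10:** Let $s$ be a good host with a hub $\{c,c'\}$ of cost $t\le L-6$. Let $P$ be a nonempty set of leaves disjoint from the hub. Then there is a good extension with the following properties.

1) Among the old vertices, only those in $P\cup\{c,c'\}$ gain neighbors.
2) The new vertices form $|P|$ disjoint hubs of cost $t+4$ and $2|P|$ further leaves.

*Proof:* Let $K$ be a pinned set of size at most $t$ that contains $c$, $c'$ and their common neighbor. This neighbor is not a leaf, so it is not in $P$. For $v\in P$, let $p(v)$ be the neighbor of $v$ in $s$.

Choose distinct unit vectors $(\alpha_v,\beta_v)$, $v\in P$, with positive coordinates. Since $s$ is good, $K\cup\{v\}$ lies in a pinned set of size at most $2L$. Apply Lemma 8 with $z_v=\alpha_vB_{cv}+\beta_vB_{c'v}$ for $v\in P$.

In the resulting host, a vertex $u\notin K$ has weights $\lambda(\alpha_u,\beta_u)$ towards $(c,c')$ if $u\in P$, and weights $(0,0)$ otherwise. For $v\in P\setminus K$, the inner product of this pair with $(\alpha_v,\beta_v)$ is uniquely maximized at $u=v$. By Lemma 6(4), the set $K\cup\{v\}$ is pinned. This also holds trivially for $v\in P\cap K$. By Lemma 6(5), the set

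$$K^v=K\cup\{v,p(v)\}$$

is pinned. It has size at most $t+2$ and contains all neighbors of $v$.

We now attach four leaves to each $v\in P$, one at a time. Suppose that the current host is good, and that $K^v$ is pinned, has size at most $t+5$, and contains all neighbors of $v$. For any vertex $u$, the union of $K^v$ with a pinned set of size at most $L$ containing $u$ is pinned and has size at most $2L=n-1$. Hence Lemma 9 attaches a new leaf $w$ to $v$. The set $K^v\cup\{w\}$ is pinned by Lemma 6(5), and we take it as the new $K^v$. Its size is at most $t+6\le L$, so the host is still good. The neighborhoods of the other members of $P$ are unchanged.

The first two leaves attached to $v$ lie, together with $v$, in a pinned set of size at most $t+4$. They form the required hub. The other two are the further leaves. ∎

**Lemma 11:** Let $j\ge1$. Let $s$ be a good host with a hub of cost $t\le L-4j-2$ and a set $P$ of $x\ge1$ leaves disjoint from the hub. Then there is a good extension with at least $A_j(x)$ new leaves in which, among the old vertices, only those of the hub and of $P$ gain neighbors.

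*Proof:* We use induction on $j$. For $j=1$, the claim follows from Lemma 10.

Assume the claim for $j$, and let $t\le L-4(j+1)-2$. Lemma 10 provides $x$ new disjoint hubs of cost $t+4\le L-4j-2$, and a set $P_0$ of at least $x$ further new leaves.

For $i=1,\dots,x$, apply the induction hypothesis to the $i$-th of these hubs and to $P_{i-1}$. Let $P_i$ be the set of leaves that are new in this application. The hubs not yet used gain no neighbors, and their pinned sets remain pinned. They thus remain hubs of cost $t+4$, and they are disjoint from $P_i$.

Since $|P_i|\ge A_j(|P_{i-1}|)$, we obtain $|P_x|\ge A_j^{\,x}(x)=A_{j+1}(x)$. No vertex of $s$ gains a neighbor after the initial use of Lemma 10. ∎

Start from a star with $L-1$ leaves and distinct positive weights. By Lemma 7, it is a good host, and its two heaviest leaves form a hub of cost $3=L-4d-2$. Apply Lemma 11 with $j=d$ and the remaining $4d+2$ leaves. The resulting host has at least $A_d(4d+2)\ge A(d)$ vertices. This proves Theorem 2. ∎

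### E. Proof of Theorem 3

We work in the signed regime with $n=7$. For each $j\ge1$ we construct a host with vertices $c,c',v_0,\dots,v_j$. With $K=\{c,c',v_0\}$, it has the following properties.

1) Its edges are $v_iv_{i+1}$, $cv_i$ and $c'v_i$ for $0\le i<j$.
2) The set $K\cup\{v_i\}$ is pinned for $0\le i<j$.
3) The set $K\cup\{v_j\}$ lies in a pinned set of size at most $6$.

For $j=1$, take the star with center $v_0$ and weights $3,2,1$ towards $c,c',v_1$, and apply Lemma 7.

Let $s$ be the host for $j$. Choose $\rho>0$ such that

$$s(c',v_i)-\rho\,s(c,v_i)<0\qquad(1\le i<j). \tag{6}$$

By property 3, we may apply Lemma 8 with the single matrix $z=B_{cv_j}+(\rho+1)B_{c'v_j}$. Take the new host $s'$ so close to $s$ that (6) persists.

On $\mathbb N\setminus K$, the function $u\mapsto s'(c',u)-\rho s'(c,u)$ is positive at $v_j$ and nonpositive elsewhere. By Lemma 6(4), the set $K\cup\{v_j\}$ is pinned. This is the only place where a negative weight enters.

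For every vertex $u$, the set $K\cup\{v_{j-1},v_j,u\}$ is now pinned by Lemma 6(1). It has size at most $6$ and contains all neighbors of $v_j$. Lemma 9 attaches a new leaf $v_{j+1}$ to $v_j$. By Lemma 6(5), the set $K\cup\{v_{j-1},v_j,v_{j+1}\}$ is pinned. Hence properties 1–3 hold for $j+1$.

The host for $j$ has order $j+3$. Passing from order $r$ to order $r+1$ adds $r+1$ graphs. The host of order $N$ is thus realized by $1+\sum_{r=4}^{N-1}(r+1)\le N^2$ graphs. ∎

### F. Proofs of results from Section IV-C

*Proof of Corollary 1:* By (2), the solutions of $(P_N)$ are represented by the matrices $s/k$, where $s$ has maximal norm among the sums of alignments inside $[N]$. The optimal value is $C-\|s\|^2/k$.

For nonnegative graphs and $N\ge\nu(n)$, every conform alignment can be relabeled into $[N]$. This gives the first claim. In the situation of the second claim, no conform alignment lies inside $[N]$. ∎

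*Proof of Corollary 2:* We may assume $n\ge2$. By Corollary 1, it suffices to solve $(P_N)$ for the constant $N=A(n+4)$.

Each $X_i$ has at most $N^n$ representations inside $[N]$. For any two distinct such representations $x,x'$ of the same $X_i$, take the hyperplane $\langle z,x-x'\rangle=0$ in $\mathbb R^{N\times N}$. These hyperplanes, at most $kN^{2n}$ in number, form at most $(kN^{2n}+1)^{N^2}$ open cells. A point in each cell can be found in polynomial time by inserting the hyperplanes one at a time and using linear programming.

For $z$ in an open cell, $\langle\cdot,z\rangle$ has a unique maximizer among the representations of each $X_i$ inside $[N]$, and this maximizer depends only on the cell. Each cell thus determines one alignment. By the uniqueness in Proposition 1, a conform alignment with sum $s$ is determined by every cell whose closure contains $s$. It remains to select the listed alignments whose sum has maximal norm. ∎

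*Proof of Corollary 3:* For the first claim, choose empirical distributions $Q_j$ of finite samples of nonnegative graphs of order at most $n$ that converge to $Q$ in the quadratic Wasserstein distance $W_2$. This is possible because these graphs form a complete separable metric space. By the triangle inequality,

$$\sup_Z\Big|\sqrt{F_{Q_j}(Z)}-\sqrt{F_Q(Z)}\Big|\le W_2(Q_j,Q)\to0 .$$

Let $M_j$ be a sample mean for $Q_j$. It has order at most $\nu(n)$. By Proposition 1, its norm is at most $\sqrt{F_{Q_j}(0)}$, which is bounded in $j$. A subsequence therefore converges to a graph $M$ of order at most $\nu(n)$. By the uniform convergence above and the continuity of $F_Q$, the graph $M$ minimizes $F_Q$.

For the second claim, continue the construction of Appendix E indefinitely. Let $s_N$ be the host of order $N$. For a graph $Z$ of norm one, let $G_N(Z)$ be the sum of $\langle Z,Y\rangle^*$ over the sample that realizes $s_N$. By the Cauchy–Schwarz inequality, $G_N(Z)\le\|s_N\|$, with equality exactly for the graph $Z_N$ of $s_N/\|s_N\|$. The graphs of norm one and order less than $N$ form a compact set. On this set we thus have $G_N\le\|s_N\|-\gamma_N$ for some $\gamma_N>0$.

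The graphs added at each stage can have arbitrarily small total norm. We can therefore arrange, for every $N$, that all graphs added after $s_N$ have total norm less than $\gamma_N$. Let $Y_1,Y_2,\dots$ be all the graphs used, and put

$$T=\sum_i\|Y_i\|<\infty,\qquad G(Z)=\sum_i\langle Z,Y_i\rangle^* .$$

For $Z$ of norm one we have $0\le\langle Z,Y_i\rangle^*\le\|Y_i\|$, where the lower bound comes from disjoint representations. If $Z$ also has order less than $N$, it follows that $G(Z)<\|s_N\|\le G(Z_N)$. So $G$ has no maximizer among the graphs of norm one.

Let $Q$ assign probability $\|Y_i\|/T$ to $Y_i/\|Y_i\|$. For $Z$ of norm one and $\lambda\ge0$,

$$F_Q(\lambda Z)=1+\lambda^2-2\lambda G(Z)/T .$$

The minimum over $\lambda$ is $1-(G(Z)/T)^2$. Hence $F_Q$ has no minimizer. ∎

*Proof of Proposition 2:* Take a conform alignment with sum $s$. Let $U$ consist of $N$ indices that occur in the largest numbers of the sets $V(x_i)$. Since $\sum_i|V(x_i)|\le kn$, every other index occurs in at most $\delta k$ of these sets, where $\delta=n/(N+1)<1$. Let $z$ agree with $s/k$ on $U\times U$ and vanish elsewhere, and let $Z$ be its graph.

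For $e\notin U\times U$, put $a(e)=\sum_ix_i(e)^2$. At most $\delta k$ of the numbers $x_i(e)$ are nonzero, so $s(e)^2\le\delta k\,a(e)$. The pair $e$ thus contributes

$$a(e)-s(e)^2/k\ge(1-\delta)\,a(e)$$

to $\min F=\sum_i\|s/k-x_i\|^2$, and it contributes $a(e)$ to $\sum_i\|z-x_i\|^2$. Pairs in $U\times U$ contribute equally to both sums. Therefore

$$F(Z)\le\sum_i\|z-x_i\|^2\le\frac{\min F}{1-\delta}=\frac{N+1}{N+1-n}\,\min F .\qquad∎$$
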